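# Minimax Regret Bounds for Non-Convex Bandits with Gradient Feedback using Path Integration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the minimax regret of global optimization when each query returns a noisy gradient. On $[0,1]^d$ with smoothness $\nu$, noisy values alone give regret $T^{(\nu+d)/(2\nu+d)}$. We show that adding gradients changes the exponent to $\max\{\frac{\nu+d-2}{2\nu+d-2},\frac{m+d+2}{2m+d+4}\}$. Here $m=\nu+d/2$ for the Matérn class of Bayesian optimization, and $m=\nu$ for the Hölder class of continuum-armed bandits. Gradients therefore give a polynomial improvement in every dimension, but never give regret $\sqrt T$. We also obtain the minimax rates for gradients without values, for derivatives of any order, for simple regret, and for online non-convex optimization against an oblivious adversary. The algorithm compares near-optimal points by integrating noisy derivatives along paths, which may cross regions already known to be suboptimal. A counting argument from real algebraic geometry shows that cheap paths always exist.

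## I. Introduction

Consider a learner who maximizes an unknown smooth function with many local maxima, and who pays for every suboptimal point it tries. If each trial reveals a noisy gradient as well as a noisy value, how much less must the learner pay? We answer this question in the worst case over the two standard smoothness classes.

### A. Context

*1) Optimization from Noisy Values:* In continuum-armed bandits [1] and kernelized Bayesian optimization [2], the learner queries $x_1,\dots,x_T\in[0,1]^d$ and observes $f(x_t)$ with noise. Its regret is $\sum_t(\max f-f(x_t))$. For both the Matérn and the Hölder class of smoothness $\nu$, the minimax regret is
$$T^{(\nu+d)/(2\nu+d)}\tag{1}$$
up to logarithmic factors [3]–[6]. See [7] for recent work on minimization from noisy values.

*2) Why Path Integration?* Automatic differentiation and policy gradient estimators supply gradients at little extra cost, and Bayesian optimization methods that use them perform well in practice [8]. A gradient helps the learner climb a peak. To choose between two peaks, however, it must compare their heights, and the gradient vanishes at both summits.

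A comparison to accuracy $\varepsilon$ takes about $\varepsilon^{-2}$ noisy values. If the peaks are at distance $r$, integrating the gradient between them takes only about $r^2\varepsilon^{-2}$ queries. These queries fall in the valley between the peaks, where each is expensive. *The regret is thus governed by how deep the valleys of a smooth function can be when it has many competing peaks.*

### B. Worst-Case Analysis. Comparison with [9] and [10]

Shekhar and Javidi [9] ask how much a first-order oracle can improve regret. For a function drawn from a Gaussian process, and with additional prior knowledge, they obtain regret $O(d\log^2T)$. To our knowledge the worst-case question has remained open, and the best available bound is (1), obtained by discarding the gradients. Bounds that grow with the information gain cannot show an improvement, since extra observations only increase that quantity.

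Kirschner, Lattimore and Krause [10] treat gradient-only feedback as a globally observable partial monitoring game. Their bound for such games is $T^{2/3}$ times a power of the information gain, which is polynomial in $T$ for Matérn kernels. A $T^{2/3}$ rate caused by integrating through suboptimal actions also appears in one-dimensional welfare maximization [11].

In regression, Hall and Yatchew [12], [13] showed that derivative data lower the effective dimension. Our simple regret rate reflects the same phenomenon. Cumulative regret has a second regime that has no counterpart in regression.

Against an adversary, gradients give regret $O(\sqrt T)$ for convex losses [14]. For non-convex Lipschitz losses, values give the exponent $(d+1)/(d+2)$ [15]. We determine the exponent for non-convex losses with gradients.

### C. Main Result and Proof Technique

Let $m=\nu+d/2$ for the Matérn class and $m=\nu$ for the Hölder class.

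*Main Result (Informal):* With noisy values and gradients, the minimax regret is $T^\theta$ up to logarithmic factors, where
$$\theta=\max\left\{\frac{\nu+d-2}{2\nu+d-2},\ \frac{m+d+2}{2m+d+4}\right\}.\tag{2}$$
With gradients alone, the second term becomes $2/3$. The same exponents hold for adversarial sequences of functions.

*Proof Technique:* The main step is geometric. Among any $n$ near-optimal points, two are joined by a path of length $O(n^{-1/d})$ on which the suboptimality increases by only $O(n^{-m/d})$. To prove this we follow Yomdin's method of replacing a smooth function by polynomials on small cubes [16], and we add a count of cubes across all scales. Pairing points repeatedly gives a forest of logarithmic depth along which derivatives can be integrated. We combine this with barycentric spanners [17] and phased elimination [18]. The adversarial bound uses the same forests within the information-theoretic method of [19]–[21].

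### D. Organization

Section II gives the model and Section III the algorithm. Sections IV and V state the main results, and Section VI gives examples. Section VII collects the tools we cite. Section VIII proves Theorem 1 from four lemmas. The Appendix contains the remaining proofs.

## II. Modeling the Objective and the Feedback

### A. Protocol and Regret

Let $X=[0,1]^d$, $T\ge3$ and $\Lambda=\log T$. Fix an order $k\ge1$, where gradient feedback is the case $k=1$. In round $t$ the learner picks $x_t\in X$ and receives
$$Y_t^\alpha=\partial^\alpha f(x_t)+\xi_t^\alpha .$$
Under *full feedback* it receives all multi-indices with $|\alpha|\le k$. Under *value-free feedback* it receives those with $1\le|\alpha|\le k$.

The *gap* is $\Delta(x)=\max_Xf-f(x)$, and the regret is $R_T(f)=\mathbb E\sum_t\Delta(x_t)$. The *simple regret* of a recommendation $\hat x$ made after $T$ queries is $\mathbb E\Delta(\hat x)$.

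### B. Assumptions

**A1.** The function $f$ belongs to a known class $\mathcal F$ of one of two kinds.

- *Matérn.* $\mathcal F$ is the unit ball of the reproducing kernel Hilbert space (RKHS) on $X$ of a Matérn kernel with smoothness $\nu>k$. We set $m=\nu+d/2$.
- *Hölder.* Let $\nu\ge k$ and $s=\lceil\nu\rceil-1$. Then $\mathcal F$ consists of the $f\in C^k(X)$ whose partial derivatives of order at most $s$ are bounded by $1$, and whose partial derivatives of order $s$ are $(\nu-s)$-Hölder with constant $1$. We set $m=\nu$.

**A2.** Given the past and the learner's random draws, each $\xi_t^\alpha$ is centered and $1$-sub-Gaussian. The coordinates of $\xi_t$ may be dependent.

*Discussion of assumptions:* The conditions on $\nu$ make the observed derivatives continuous and uniformly bounded. In the Matérn case this is the Sobolev embedding. Both classes are convex and symmetric. Other fixed radii and noise levels change only the constants.

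Throughout, $C$ and $c$ are positive constants that depend only on $d,k,\nu$ and the kernel. They may change from line to line.

## III. Path Integration for Regret Minimization

### A. Probes

Let $\tau_yf$ be the Taylor polynomial of $f$ at $y$ of degree $k-1$. A *probe* $a$ makes one query and returns a random polynomial, whose mean we denote by $L_af$.

The *point probe* at $y$ queries $y$ and returns
$$z\mapsto\sum_{|\alpha|<k}Y^\alpha\,(z-y)^\alpha/\alpha!,$$
with $Y^0:=0$ under value-free feedback. Its mean is $\tau_yf$ under full feedback and $\tau_yf-f(y)$ otherwise.

The *path probe* along a constant-speed polygonal path $\gamma:[0,1]\to X$ draws $U$ uniformly from $[0,1]$, queries $\gamma(U)$, and returns
$$z\mapsto\sum_{|\alpha|=k-1}\sum_{l=1}^dY^{\alpha+e_l}\,\gamma_l'(U)\,(z-\gamma(U))^\alpha/\alpha!.\tag{3}$$
When $u\mapsto(\tau_{\gamma(u)}f)(z)$ is differentiated, the lower-order terms cancel. What remains is (3) with $Y^\beta$ replaced by $\partial^\beta f(\gamma(u))$. Hence
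$$L_\gamma f=\tau_{\gamma(1)}f-\tau_{\gamma(0)}f.\tag{4}$$
For $k=1$, this says that a noisy derivative along the path is unbiased for $f(\gamma(1))-f(\gamma(0))$.

### B. Reconstructing the Objective on a Set of Candidates

Let $\Gamma=\{0,1/T,\dots,1\}^d$. A *grid path* is a polygonal path whose consecutive vertices are points of $\Gamma$ at $\ell_\infty$ distance $1/T$. Given $w:\Gamma\to(0,\infty)$, the *weight* of a grid path is the maximum of $w$ over its vertices.

Let $\mathcal P$ be the space of polynomials of degree at most $\lceil m\rceil$, and let $D=\dim\mathcal P$. Dyadic cubes are taken half-open, except at the upper boundary of $X$, so that those of a given side partition $X$.

For an accuracy $\varepsilon\in[1/T,1]$, set
$$M=C_M\Lambda^2\varepsilon^{-2},\qquad n_*=\begin{cases}\varepsilon^{-d/(m+2k)}&\text{(full feedback)},\\ 1&\text{(value-free feedback)}.\end{cases}$$
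The constants $C_0,C_1,C_M\ge1$ used in this section are fixed in Lemmas 2 and 3.

**Algorithm 1: Reconstruction.** *Input:* a nonempty set $A\subseteq\Gamma$, weights $w$, and accuracy $\varepsilon$.

1. *Anchors.* Partition $X$ into dyadic cubes of side $h\in(\varepsilon^{1/\nu}/2,\varepsilon^{1/\nu}]$. For each cube $Q$ that meets $A$, choose at most $D$ anchors $z\in A\cap Q$ and coefficients $\lambda_z(x)\in[-1,1]$ such that
$$P(x)=\sum_z\lambda_z(x)P(z)\quad\text{for all }P\in\mathcal P,\ x\in A\cap Q.\tag{5}$$
This is possible by Lemma 1. Let $S_1$ be the set of all anchors.
2. *Links.* For $i=1,2,\dots$, while $n_i:=|S_i|>n_*$, perform *sweep* $i$:
   - Set $r_i=C_0(n_i/2)^{-1/d}$ and $V=S_i$.
   - Repeat $\lceil n_i/4\rceil$ times: among grid paths of length at most $r_i$ that join two distinct points of $V$, choose one of least weight. Call it a *link*, its start the *parent*, and its end the *child*. Delete both endpoints from $V$.
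   - Let $S_{i+1}$ be $S_i$ without the children.

   The anchors that survive every sweep are *roots*. Following parents from an anchor $z$ leads to a root. Let $\mathrm{ch}(z)$ consist of the links on this chain together with the point probe at that root.
3. *Queries.* Put $r_a=r_i$ for a link $a$ of sweep $i$, and $r_a=1$ for the probe $a$ at a root. Run each such probe $N_a=\lceil r_a^{2k}M\rceil$ times, and let $\hat L_a$ be the average output.
4. *Output.* For $x\in A$, return $\hat f(x)=\sum_z\lambda_z(x)\sum_{a\in\mathrm{ch}(z)}\hat L_a(z)$, where $z$ ranges over the anchors of the cube containing $x$.

At every selection in Step 2 we have $|V|>n_i/2\ge1$. Lemma 2 therefore guarantees that an admissible path exists.

### C. Phased Elimination

Define $\zeta_0=\max\{0,(d-2k)/\nu\}$ and
$$\zeta=\begin{cases}\max\left\{\dfrac{d-2k}{\nu},\ \dfrac{d}{m+2k}\right\}&\text{(full feedback)},\\[3mm] \max\left\{\dfrac{d-2k}{\nu},\ 1\right\}&\text{(value-free feedback)}.\end{cases}\tag{6}$$
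Let $\varepsilon_j=2^{-j}$ and $\varepsilon_*=(\Lambda^3/T)^{1/(2+\zeta)}$, and note that $\varepsilon_*\ge T^{-1/2}$. Let $J$ be the number of integers $j\ge1$ with $\varepsilon_j\ge\varepsilon_*$.

**Algorithm 2: Elimination with path integration.** Set $A_1=\Gamma$. For $j=1,\dots,J$:

1. Put $w_j(x)=\varepsilon_i$, where $i\le j$ is the largest index with $x\in A_i$.
2. Run Algorithm 1 on $(A_j,w_j,\varepsilon_j)$ to obtain $\hat f_j$.
3. Set $A_{j+1}=\{x\in A_j:\hat f_j(x)\ge\max_{A_j}\hat f_j-3C_1\varepsilon_j\}$.

Then query any point of $A_{J+1}$ in the remaining rounds. Stop whenever $T$ queries have been made.

The weights estimate the gaps of eliminated points, so that links can pass through those points at a known price. A least-weight link is found by shortest-path searches, one family of searches for each value of $w_j$. For fixed $d$ and $\nu$, the running time is polynomial in $T$.

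## IV. Main Result I. Minimax Regret under Noisy Derivative Feedback

**Theorem 1 (Cumulative regret).** *Assume A1 and A2, with either kind of feedback. Let $\theta=(1+\zeta)/(2+\zeta)$, with $\zeta$ as in (6).*

*(i) Algorithm 2 satisfies $R_T(f)\le CT^\theta(\log T)^{3/2}$ for every $f\in\mathcal F$.*

*(ii) Under independent standard normal noise, every policy has $R_T(f)\ge cT^\theta$ for some $f\in\mathcal F$.*

**Theorem 2 (Simple regret).** *Assume A1 and A2, with either kind of feedback. The minimax simple regret lies between $cT^{-1/(2+\zeta_0)}$ and $CT^{-1/(2+\zeta_0)}(\log T)^{3/2}$. The upper bound is attained by non-adaptive queries that use no function values.*

*Bound Discussion:* The value-only rate (1) corresponds to $\zeta=d/\nu$. Comparing this with (6) gives the following consequences.

- *What derivatives are worth.* Full feedback either removes $2k$ dimensions or raises the smoothness to $m+2k$, whichever helps less. The exponent is always strictly between $1/2$ and the exponent in (1).
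- *Gradients versus values.* Gradients alone give a smaller exponent than values alone exactly when $d>\nu$.
- *Matérn versus Hölder.* The two classes share the rate (1). Under full feedback their rates differ whenever $d<\nu+2k$.
- *Simple versus cumulative regret.* For $d\le2k$ the simple regret has the parametric exponent $1/2$, while the average regret $R_T/T$ is polynomially larger.

## V. Main Result II. Online Non-Convex Optimization against an Adversary

Now let $f_1,\dots,f_T\in\mathcal F$ be fixed in advance. In round $t$ the learner observes the derivatives of $f_t$ at $x_t$ exactly, with or without the value. Its regret is
$$\max_{x\in X}\sum_tf_t(x)-\mathbb E\sum_tf_t(x_t).$$
For $k=1$, this is the usual first-order protocol of online convex optimization with convexity removed.

**Theorem 3 (Adversarial regret).** *Assume A1, with either kind of feedback, and let $\theta$ be as in Theorem 1. For all sufficiently large $T$, the minimax adversarial regret lies between $cT^\theta(\log T)^{-1/2}$ and $CT^\theta(\log T)^{3/2}$.*

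The upper bound uses the minimax theorem. It proves that a policy exists but does not give an efficient one.

## VI. Illustrative Applications

### A. Bayesian Optimization with Gradients

For the Matérn-$5/2$ kernel and $k=1$, the regret exponents are as follows.

| $d$ | 1 | 2 | 3 | 4 | 6 |
|---|---|---|---|---|---|
| Values only, from (1) | 7/12 | 9/14 | 11/16 | 13/18 | 17/22 |
| Gradients only | 2/3 | 2/3 | 2/3 | 2/3 | 13/18 |
| Values and gradients | 6/11 | 15/26 | 3/5 | 9/14 | 13/18 |

### B. Lipschitz Online Learning

Take the Hölder class with $\nu=k=1$. Adding gradients lowers the exponent from $(d+1)/(d+2)$ to $(d+3)/(d+6)$ for $d\le3$, and to $(d-1)/d$ for $d\ge3$. In one dimension the regret falls from $T^{2/3}$ to $T^{4/7}$.

### C. Policy Search

Let $f(x)$ be the expected return of a policy with parameter $x$, and suppose that $f$ has bounded second derivatives. If returns and score functions are bounded, one episode gives bounded unbiased estimates of $f(x)$ and $\nabla f(x)$. After rescaling, Theorem 1(i) applies with $\nu=m=2$. The regret against the globally best parameter has exponent at most $\max\{d/(d+2),(d+4)/(d+8)\}$.

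## VII. Preliminaries for Proof of Theorem 1

**Proposition 1 (Semialgebraic sets [16, Ch. 4]).** *There is $K\ge1$, depending only on $d$ and $\lceil m\rceil$, with the following property. For every $P\in\mathcal P$ and every closed cube $Q$ of side $r$, the set $\{x\in Q:P(x)\le0\}$ has at most $K$ connected components. Any two points of one component are joined inside it by a path of length at most $Kr$.*

**Proposition 2 (Sobolev spaces [22, Ch. 10], [23, Ch. 4]).** *The Matérn RKHS on $X$ consists of the restrictions of functions in $H^m(\mathbb R^d)$. Its norm is equivalent to the least $H^m$ norm of an extension. For an integer $s>d/2$, a cube $Q$ of side $r$, and $g\in H^s(Q)$,*
$$\sup_Q|g|^2\le C_s\sum_{l\le s}r^{2l-d}\int_Q|\nabla^lg|^2,\qquad \inf_{\deg P<s}\sup_Q|g-P|^2\le C_sr^{2s-d}\int_Q|\nabla^sg|^2.\tag{7}$$

**Lemma 1 (Barycentric spanners [17]).** *Anchors and coefficients satisfying (5) exist.*

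*Proof.* View each point of $A\cap Q$ as an evaluation functional on $\mathcal P$. Among these functionals, choose a basis of their span with the largest absolute determinant. By Cramer's rule, every other one has coefficients in $[-1,1]$ in this basis. ∎

## VIII. Proof of Main Result (Theorem 1). Outline

Lemmas 2–5 are proved in the Appendix.

### A. Cheap Paths between Near-Optimal Points

**Lemma 2 (Shallow paths).** *There is a constant $C_0\ge1$ such that the following holds for every $f\in\mathcal F$. Among any $n\ge2$ points of $\Gamma$ with $\Delta\le u$, two are joined by a grid path of length at most $C_0n^{-1/d}$ whose vertices satisfy*
$$\Delta\le u+C(n^{-m/d}+1/T).$$

### B. Accuracy and Cost of One Reconstruction

**Lemma 3 (Accuracy).** *For suitable constants $C_M$ and $C_1$, Algorithm 1 makes at most*
$$C\Lambda^3\varepsilon^{-2}(n_*+\varepsilon^{-\zeta_0})\le C\Lambda^3\varepsilon^{-2-\zeta}$$
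*queries. With probability at least $1-1/T$, there is $b\in\mathbb R$ such that $|\hat f-(f-b)|\le C_1\varepsilon$ on $A$.*

**Lemma 4 (Cost).** *Let $B\ge1$. Suppose that $\Delta\le B\varepsilon$ on $A$, and that*
$$\max\{\varepsilon,\Delta/B\}\le w\le\varepsilon+\Delta\quad\text{on }\Gamma.\tag{8}$$
*Then, for every outcome of its random draws, the gaps of the queries of Algorithm 1 sum to at most $C_B\Lambda^3\varepsilon^{-1-\zeta}$. The constant $C_B$ may depend on $B$.*

### C. The Upper Bound

We may analyze all $J$ phases as if they ran to completion, since stopping early only removes nonnegative terms. Let $x^\circ$ maximize $f$ over $\Gamma$, so that $\Delta(x^\circ)\le C/T$. With probability at least $1-J/T$, the accuracy bound of Lemma 3 holds in every phase. Work on this event.

Suppose that $x^\circ\in A_j$. The elimination rule then gives three facts.

- Since $\hat f_j(x^\circ)\ge\max_{A_j}\hat f_j-2C_1\varepsilon_j$, we have $x^\circ\in A_{j+1}$.
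- A retained point satisfies $f(x^\circ)-f(x)\le5C_1\varepsilon_j$. As $1/T\le\varepsilon_j$, this gives $\Delta(x)\le C\varepsilon_{j+1}$.
- An eliminated point satisfies $\Delta(x)\ge f(x^\circ)-f(x)>C_1\varepsilon_j\ge\varepsilon_j$.

Also $\Delta\le C\varepsilon_1$ on $A_1$. By induction, every phase satisfies the hypotheses of Lemma 4 with one constant $B$, and $\Delta\le C\varepsilon_{J+1}\le C\varepsilon_*$ on $A_{J+1}$. The complementary event contributes at most $CT\cdot J/T$. Therefore
$$R_T(f)\le C\Lambda^3\sum_{j\le J}\varepsilon_j^{-1-\zeta}+CT\varepsilon_*+CJ\le CT\varepsilon_*\le CT^\theta\Lambda^{3/2}.$$
This proves part (i).

### D. The Lower Bound

**Lemma 5 (Testing).** *Let $f_0,\dots,f_n\in\mathcal F$ with $n\ge2$, let $Q_1,\dots,Q_n$ be disjoint, and let $\Delta_0$ be the gap of $f_0$. Suppose that the law of each response, given the past, depends only on the function and the query. For each $i\ge1$, assume:*

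- *the gap of $f_i$ is at least $\varepsilon$ outside $Q_i$;*
- *the Kullback–Leibler divergence between the responses at $x$ under $f_0$ and under $f_i$ is at most $(\kappa+\kappa'\Delta_0(x))\mathbf 1\{x\in Q_i\}$.*

*If $\kappa T\le n/16$, every policy has*
$$\max_{0\le i\le n}R_T(f_i)\ge\min\{\varepsilon T/4,\ n/(16\kappa')\}.$$
*If also $\kappa'=0$, every policy has simple regret at least $\varepsilon/4$ on some $f_i$.*

Fix smooth functions $\varphi,\psi:\mathbb R^d\to[0,1]$. The function $\varphi$ is supported in $(-\frac14,\frac14)^d$ and has $\varphi(0)=1$. The function $\psi$ is supported in $(-\frac12,\frac12)^d$ and equals $1$ on $[-\frac14,\frac14]^d$.

For an integer $q\ge2$, split $X$ into $n=q^d$ cubes $Q_i$ of side $r=1/q$, with centers $o_i$. Define
$$f_0(x)=v\sum_{i=1}^n\varphi\Big(\frac{x-o_i}{r}\Big),\qquad f_i(x)=f_0(x)+\varepsilon\,\psi\Big(\frac{x-o_i}{r}\Big).\tag{9}$$
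For an integer $s$, scaling and disjointness of supports bound the $H^s$ norms of $f_0$ and $f_i-f_0$ by $C_svr^{-s}$ and $C_s\varepsilon r^{d/2-s}$. Hölder's inequality on the Fourier side extends these bounds to $s=m$. The Hölder norms of order $\nu$ are at most $Cvr^{-\nu}$ and $C\varepsilon r^{-\nu}$. So for a small constant $c_*$, all the functions (9) lie in $\mathcal F$ whenever $0\le v\le c_*r^m$ and $0\le\varepsilon\le c_*r^\nu$.

The gap of $f_i$ is at least $\varepsilon$ outside $Q_i$. Under standard normal noise, the divergence at $x$ is $\frac12\sum_\alpha(\partial^\alpha(f_i-f_0)(x))^2$, summed over the observed $\alpha$. We use three choices of parameters, each with a sufficiently small $c$.

*1) One hidden peak.* Take $v=0$, $q=\lceil T^{1/(2\nu+d-2k)}\rceil$ and $\varepsilon=cr^\nu$. We may take $\kappa=C\varepsilon^2r^{-2k}$ and $\kappa'=0$, and then $\kappa T\le n/16$. Under either kind of feedback, the regret is at least
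$$\varepsilon T/4\ge cT^{(\nu+d-2k)/(2\nu+d-2k)}.$$

*2) Many separated peaks.* Take $v=c_*r^m$, $q=\lceil T^{1/(2m+4k+d)}\rceil$ and $\varepsilon=cr^{m+2k}$. Derivatives of $f_i-f_0$ of positive order are nonzero only where $f_0=0$, that is, where $\Delta_0=v$. We may therefore take
$$\kappa=\varepsilon^2/2,\qquad \kappa'=C\varepsilon^2r^{-2k}/v\le Cr^{m+2k}.$$
Again $\kappa T\le n/16$. Both $\varepsilon T$ and $n/\kappa'$ are at least $cT^{(m+2k+d)/(2m+4k+d)}$, and hence so is the regret.

*3) Separated peaks without values.* Under value-free feedback, take $q=2$, $v=c_*2^{-m}$ and $\varepsilon=cT^{-1/3}$. Now $\kappa=0$ and $\kappa'=C\varepsilon^2$, so the regret is at least $cT^{2/3}$.

These three exponents equal $(1+\zeta)/(2+\zeta)$ at $\zeta=(d-2k)/\nu$, $\zeta=d/(m+2k)$ and $\zeta=1$, respectively. This proves part (ii). ∎

## IX. Conclusion

We determined the minimax exponents of cumulative, simple and adversarial regret under derivative feedback, for Matérn and Hölder classes in every fixed dimension. Two costs set the cumulative rate: searching for a narrow peak, and crossing the valleys between visible peaks.

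We have not determined the exact logarithmic factors or the dependence of the constants on $d$. An efficient adversarial algorithm also remains open.

## Appendix

### A. Technical Results

For a cube $Q$, let $e(Q)=\min_{P\in\mathcal P}\sup_Q|f-P|$.

**Lemma 6 (Local approximation).** *Let $f\in\mathcal F$. Among any $n\ge1$ distinct dyadic cubes of side at most $r$, one satisfies*
$$e(Q)\le Cr^\nu n^{-(m-\nu)/d}.$$
*In particular, every dyadic cube of side $r$ has $e(Q)\le Cr^\nu$.*

**Lemma 7 (Structure of Algorithm 1).**

*(i) There are at most $C\Lambda$ sweeps, and $|\mathrm{ch}(z)|\le C\Lambda$. Moreover, $n_i\le C\varepsilon^{-d/\nu}$ and $N_a\le Cr_a^{2k}M$.*

*(ii) For $a\in\mathrm{ch}(z)$, the output of $a$ evaluated at $z$ is a linear combination of the responses. Its coefficients have absolute sum at most $Cr_a^k$.*

*(iii) For every $g\in2\mathcal F$ there is $b_g\in\mathbb R$ such that, for all $x\in A$,*
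$$\Big|g(x)-b_g-\sum_z\lambda_z(x)\sum_{a\in\mathrm{ch}(z)}L_ag(z)\Big|\le C\varepsilon.$$

### B. Proofs of Technical Lemmas

**Proof of Lemma 6.** For the Hölder class, $m=\nu$ and the claim is Taylor's theorem.

For the Matérn class, extend $f$ to $\mathbb R^d$ with $\|f\|_{H^m}\le C$. Fix a dyadic side $\rho$. Write $f=f_{\rm lo}+f_{\rm hi}$ by splitting the Fourier transform at frequency $1/\rho$. By Plancherel's theorem,
$$\int|\nabla^lf_{\rm hi}|^2\le C\rho^{2m-2l}\quad(l\le m),\qquad \int|\nabla^sf_{\rm lo}|^2\le C\rho^{2m-2s}\quad(s=\lceil m\rceil+1).$$
Apply the first inequality of (7) to $f_{\rm hi}$ with order $\lfloor d/2\rfloor+1$, which is at most $m$ because $\nu>1$. Apply the second to $f_{\rm lo}$ with order $\lceil m\rceil+1$. Summing over the cubes of side $\rho$ gives
$$\sum_Qe(Q)^2\le C\rho^{2m-d}=C\rho^{2\nu}.$$
The sum over all dyadic sides $\rho\le r$ is therefore at most $Cr^{2\nu}$. So one of any $n$ such cubes has $e(Q)\le Cr^\nu n^{-1/2}$. Since $(m-\nu)/d=1/2$, this is the claim. ∎

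**Proof of Lemma 7.** (i) We have $n_1\le(T+1)^d$ and $n_{i+1}\le3n_i/4$, so there are at most $C\Lambda$ sweeps. A parent survives the sweep in which it is chosen. Hence the links of a chain come from strictly increasing sweeps.

Next, $n_i\le Dh^{-d}\le C\varepsilon^{-d/\nu}$, so $r_a\ge c\varepsilon^{1/\nu}$. As $\nu\ge k$, this gives $r_a^{2k}M\ge c$, and so $N_a\le Cr_a^{2k}M$.

(ii) For a root the claim is immediate. The numbers $r_i$ increase by a factor of at least $(4/3)^{1/d}$ per sweep. Every point of a link $\gamma\in\mathrm{ch}(z)$ from sweep $i$ is therefore within $\sum_{i'\le i}r_{i'}\le Cr_i$ of $z$. Also $|\gamma'|\le r_i$. The claim follows from (3).

(iii) By (4), the sum along a chain telescopes:
$$\sum_{a\in\mathrm{ch}(z)}L_ag(z)=(\tau_zg)(z)-b_g=g(z)-b_g.$$
Under full feedback $b_g=0$. Under value-free feedback there is a single root, and $b_g$ is the value of $g$ there.

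Applying (5) to constants gives $\sum_z\lambda_z(x)=1$. Applying it to the best polynomial approximation of $g$ on the cube, and using Lemma 6, gives
$$\Big|g(x)-\sum_z\lambda_z(x)g(z)\Big|\le(D+1)Ch^\nu\le C\varepsilon.\qquad∎$$

### C. Proofs of Main Body Results

**Proof of Lemma 2.** We first find a continuous path. If $n\le K$, the segment between any two of the points suffices, because $n$ and $\Delta$ are bounded by constants.

Let $n>K$. Call a dyadic cube *crowded* if it contains more than $K$ of the points. The cube $X$ is crowded and the points are distinct, so each point has a smallest crowded cube containing it. A given cube is the smallest crowded cube for at most $2^dK$ points, since these points lie in its uncrowded children. Hence there are at least $n'=n/(2^dK)$ crowded cubes.

Put $r=(4/n')^{1/d}$. At most $2r^{-d}=n'/2$ dyadic cubes have side greater than $r$. So at least $n'/2$ crowded cubes have side at most $r$. By Lemma 6, one of them, $Q$, satisfies
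$$e:=e(Q)\le Cr^\nu n^{-(m-\nu)/d}\le Cn^{-m/d}.$$
Choose $P\in\mathcal P$ with $|\Delta-P|\le e$ on $\overline Q$. The set $\{x\in\overline Q:P(x)\le u+e\}$ contains more than $K$ of the points. By Proposition 1, two of them are joined inside this set by a path of length at most $Kr\le Cn^{-1/d}$. On that path, $\Delta\le u+2e$.

It remains to move the path to the grid. Its length $\ell$ is at least $1/T$. Divide it into at most $2\ell T$ arcs of length at most $1/T$, and round each coordinate of the division points down to a multiple of $1/T$. The endpoints do not move, and consecutive rounded points are equal or adjacent. The resulting grid path has length at most $2\sqrt d\,\ell$. Rounding changes $\Delta$ by at most $C/T$. ∎

**Proof of Lemma 3.** The roots take at most $2Mn_*$ queries. By Lemma 7(i), sweep $i$ takes at most
$$Cn_ir_i^{2k}M\le CMn_i^{1-2k/d}\le CM\varepsilon^{-\zeta_0}\tag{10}$$
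queries. Summing over the sweeps proves the first claim.

Fix an anchor $z$ and a probe $a\in\mathrm{ch}(z)$. By Lemma 7(ii), one output of $a$, evaluated at $z$, is a sum of two terms. The first is a function of $U$ bounded by $Cr_a^k$. The second, given $U$ and the past, is centered and sub-Gaussian with parameter $Cr_a^k$. By Hoeffding's lemma, the output minus $L_af(z)$ is conditionally sub-Gaussian with variance proxy $Cr_a^{2k}$.

All probes are fixed before the first query. Multiplying conditional moment generating functions shows that $\sum_{a\in\mathrm{ch}(z)}(\hat L_a-L_af)(z)$ has variance proxy at most
$$\sum_{a\in\mathrm{ch}(z)}Cr_a^{2k}/N_a\le C\Lambda/M.$$
Its absolute value therefore exceeds $\varepsilon$ with probability at most $2e^{-cC_M\Lambda}$, where $c$ does not depend on $C_M$. For large $C_M$, a union bound over at most $(T+1)^d$ anchors gives failure probability at most $1/T$. Outside the failure event, Lemma 7(iii) bounds the error by $D\varepsilon+C\varepsilon=:C_1\varepsilon$. ∎

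**Proof of Lemma 4.** In this proof, constants may depend on $B$.

At each selection in sweep $i$, the set $V$ has more than $n_i/2$ points, all with $\Delta\le B\varepsilon$. Lemma 2 supplies an admissible path. By (8) and $\varepsilon\ge1/T$, its weight is at most $C(\varepsilon+n_i^{-m/d})$. The chosen link has no larger weight.

Every query on the chosen link is within $\sqrt d/T$ of a vertex. By (8), its gap is at most $C(\varepsilon+n_i^{-m/d})$. Using (10), the total cost is at most
$$CM\Big[n_*\varepsilon+\sum_i\Big(\varepsilon\,n_i^{1-2k/d}+n_i^{1-(m+2k)/d}\Big)\Big].\tag{11}$$
We have $n_*\varepsilon\le\varepsilon^{1-\zeta}$ and $\varepsilon n_i^{1-2k/d}\le C\varepsilon^{1-\zeta}$. For the last term there are two cases.

- If $m+2k\le d$, use $n_i\le C\varepsilon^{-d/\nu}$ and $m\ge\nu$. The term is at most $C\varepsilon^{(m+2k-d)/\nu}\le C\varepsilon^{1-(d-2k)/\nu}$.
- If $m+2k>d$, use $n_i>n_*$. The term is at most $\varepsilon^{1-d/(m+2k)}$ under full feedback, and at most $1$ under value-free feedback.

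In each case the term is at most $C\varepsilon^{1-\zeta}$. There are at most $C\Lambda$ sweeps, so (11) is at most $C\Lambda^3\varepsilon^{-1-\zeta}$. ∎

**Proof of Lemma 5.** Let $\mathbb P_i$ be the law of the interaction under $f_i$. We may assume that $\kappa'R_T(f_0)\le n/16$, since otherwise the claim holds. By the chain rule and the disjointness of the $Q_i$,
$$\sum_{i\ge1}\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\kappa T+\kappa'R_T(f_0)\le n/8.$$
Let $W_i$ be the fraction of queries that fall in $Q_i$, so that $\sum_iW_i\le1$. Pinsker's and Jensen's inequalities give
$$\frac1n\sum_{i\ge1}\mathbb E_iW_i\le\frac1n+\sqrt{\frac1{16}}\le\frac34.$$
Hence $R_T(f_i)\ge\varepsilon T/4$ for some $i$. For simple regret, repeat the argument with $W_i=\mathbf 1\{\hat x\in Q_i\}$. ∎

**Proof of Theorem 2.** Run the value-free version of Algorithm 1 once, with $A=\Gamma$, $w\equiv1$ and $\varepsilon=(C'\Lambda^3/T)^{1/(2+\zeta_0)}$ for a large constant $C'$. If $\varepsilon>1$, the claimed bound is trivial. Otherwise Lemma 3 shows that at most $T$ queries are made, and none of them depends on a response. A maximizer of $\hat f$ has expected gap at most $2C_1\varepsilon+C/T$.

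For the lower bound, the first construction of Section VIII-D gives $cT^{-\nu/(2\nu+d-2k)}$. Taking instead $v=0$, $q=2$ and $\varepsilon=cT^{-1/2}$ in (9) gives $cT^{-1/2}$. The larger of the two is of order $T^{-1/(2+\zeta_0)}$. ∎

**Proof of Theorem 3: upper bound.** We show that the regret is at most $CT\varepsilon_*$. This is trivial if $J=0$, so let $J\ge1$. Restricting the comparator to $\Gamma$ changes the regret by at most $C$.

*Step 1: Reduction to a finite game.* Allow only point probes in $\Gamma$ and path probes along grid paths of length at most $C_0$. Let $s_a(z)$ be the supremum, over $\mathcal F$ and $U$, of the absolute value of the noiseless output of $a$ at $z$.

After each query, the learner keeps only one random sign for each $z\in\Gamma$. The mean of this sign is the output at $z$ divided by $s_a(z)$, with $0/0=0$. There are now finitely many actions and signals, and hence finitely many deterministic policies. By the minimax theorem, it suffices to bound the Bayesian regret for each finitely supported prior on $\mathcal F^T$.

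Fix such a prior, and let $x^*$ maximize $\sum_tf_t$ over $\Gamma$. Fix a round $t$ and condition on the history. Let $\mu$ be the law of $x^*$, and put
$$\bar f=\mathbb Ef_t\in\mathcal F,\qquad g_x=\mathbb E[f_t\mid x^*=x]-\bar f\in2\mathcal F.$$
Let $\bar\Delta$ be the gap of $\bar f$, and let $x^\circ$ maximize $\bar f$ over $\Gamma$. Note that $\sum_x\mu(x)g_x=0$. So if the probe is drawn from a distribution $\pi$, the expected regret of the round is
$$\sum_x\mu(x)u_x+\mathbb E_\pi\bar\Delta(x_t),\qquad u_x:=g_x(x)-g_x(x^\circ)-\bar\Delta(x).\tag{12}$$

*Step 2: The sampling distribution.* Let $B$ be a constant, to be chosen large enough that
$$A_j=\{x\in\Gamma:\bar\Delta(x)\le B\varepsilon_j\}$$
satisfies $A_1=\Gamma$ and $x^\circ\in A_J$. For $j\le J$, let $N_a^j$ be the query counts that Algorithm 1 prescribes on input $(A_j,\varepsilon_j+\bar\Delta,\varepsilon_j)$.

Let $\pi$ give mass $\sum_j\varepsilon_jN_a^j/(C'T\varepsilon_*)$ to each probe $a$. By Lemma 3, these masses total at most
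$$C\Lambda^3\varepsilon_*^{-2-\zeta}/(C'T)=C/C'.$$
This is at most $1$ for a constant $C'$ that does not depend on $B$. Give the remaining mass to the point probe at $x^\circ$. By Lemma 4 and $\zeta>0$,
$$\mathbb E_\pi\bar\Delta(x_t)\le\frac{C_B\Lambda^3}{T\varepsilon_*}\sum_{j\le J}\varepsilon_j^{-\zeta}+\frac CT\le C_B\,\varepsilon_*.\tag{13}$$

*Step 3: Regret is bounded by information.* Define
$$\iota_a(g)=\max_{z\in\Gamma}\big(L_ag(z)/s_a(z)\big)^2,\qquad \iota(x)=\sum_a\pi(a)\,\iota_a(g_x).$$
Let $I_t$ be the mutual information between $x^*$ and the pair (probe, signal), given the history. Under probe $a$, conditioning on $x^*=x$ shifts the mean of sign $z$ by $L_ag_x(z)/s_a(z)$. Pinsker's inequality therefore gives
$$I_t\ge\tfrac12\sum_x\mu(x)\iota(x).\tag{14}$$

Let $x\in A_j$, and apply Lemma 7(iii) to $g_x$ at both $x$ and $x^\circ$. By Lemma 7(ii), $|L_ag_x(z)|\le Cr_a^k\,\iota_a(g_x)^{1/2}$ for $a\in\mathrm{ch}(z)$. Also $r_a^{2k}\le N_a^j\varepsilon_j^2/\Lambda^2$. The Cauchy–Schwarz inequality along each chain gives
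$$u_x+\bar\Delta(x)\le C\varepsilon_j+C\varepsilon_j\Big(\frac1\Lambda\sum_aN_a^j\,\iota_a(g_x)\Big)^{1/2}\le C_2\Big(\varepsilon_j+\frac{T\varepsilon_*}{\Lambda}\,\iota(x)\Big).$$
The last step uses $N_a^j\le C'T\varepsilon_*\pi(a)/\varepsilon_j$ and the inequality of arithmetic and geometric means. The constant $C_2$ does not depend on $B$, so we may also require $B\ge2C_2$.

Take the largest $j\le J$ with $x\in A_j$. If $j<J$, then $\bar\Delta(x)>B\varepsilon_{j+1}\ge C_2\varepsilon_j$. If $j=J$, then $\varepsilon_j<2\varepsilon_*$. In both cases
$$u_x\le C_2\big(2\varepsilon_*+T\varepsilon_*\iota(x)/\Lambda\big).$$
With (13) and (14), this bounds (12) by $C\varepsilon_*+CT\varepsilon_*I_t/\Lambda$. The chain rule gives $\sum_t\mathbb EI_t\le\log|\Gamma|\le C\Lambda$. The Bayesian regret is therefore at most $CT\varepsilon_*$. ∎

**Proof of Theorem 3: lower bound.** Let $Z_1,\dots,Z_T$ be independent polynomials of degree at most $k$ with independent standard normal coefficients. At any $x\in X$, the derivatives of $Z_t$ up to order $k$ are an invertible linear function of the coefficients. By compactness of $X$, the observed ones form a Gaussian vector with covariance at least $c_1^2I$, for some constant $c_1\in(0,1]$.

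For $f$ among the functions (9), put $f_t=\sigma(c_1f+Z_t)$ with $\sigma=c/\sqrt\Lambda$. If $c$ is small, all the $f_t$ lie in $\mathcal F$ with probability at least $1-T^{-2}$. Extend the policy arbitrarily to responses that $\mathcal F$ cannot produce.

The divergences between responses are no larger than those in Section VIII-D, so Lemma 5 applies as before. The polynomial $Z_t$ is centered and independent of $x_t$. Hence, for some $f$, the expected regret against a maximizer of $f$ is at least $c\sigma T^\theta$.

By the Cauchy–Schwarz inequality, sequences outside $\mathcal F^T$ contribute at most $C\sigma T\cdot T^{-1}$ to this expectation. For large $T$, some sequence in $\mathcal F^T$ therefore has regret at least $cT^\theta/\sqrt{\log T}$. ∎
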